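\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{exmp}{Example}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Series-parallel approximation and varextropy]{Series-parallel approximation and varextropy of coherent systems with i.i.d.\ components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we study coherent systems with any number of independent and identically distributed components. We prove that the distortion function of every such system is a limit, uniformly together with its derivative, of distortion functions of series-parallel systems. We also identify all weak limits: they are the distribution functions $H$ on $[0,1]$ with $H'(p)\ge\Psi(p,H(p))$ almost everywhere, where $\Psi$ is an explicit function of Takagi type. This inequality was known to be necessary. We prove that it is sufficient, with convergence of densities whenever $H$ has a density. As a consequence, we determine the closure of the set of extropy--varextropy pairs of systems with exponential components, and its weighted analogue for Weibull components. Furthermore, for component densities that are positive and continuous on their supporting intervals and have finite varextropy, we show that the varextropy order holds for all systems only if the two laws differ by location and scale. Finally, an application to the reciprocal distribution is given.
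\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a lifetime with density $f$ and distribution function $F$, and let $\phi$ be a positive weight function. The weighted extropy and the weighted varextropy of $X$ are
\begin{equation}
J^w_\phi(X)=-\tfrac12E[\phi(X)f(X)],\qquad VJ^w_\phi(X)=\tfrac14\Var[\phi(X)f(X)].
\end{equation}
For $\phi=1$ they reduce to the extropy $J$ of \cite{Lad} and the varextropy $VJ$ of \cite{Vas}. For $\phi(x)=x$ they are denoted by $J^w$ and $VJ^w$.

Now let $T$ be the lifetime of a coherent system whose components are independent copies of $X$. Then
\begin{equation}\label{dist}
P(T\le t)=H(F(t)),\qquad f_T(t)=H'(F(t))f(t),
\end{equation}
where the polynomial $H$, called the \emph{distortion} of the system, depends only on the structure \cite{Sam}. Recently, Goodarzi and Zamini \cite{GZ} expressed $VJ(T)$ through the signature and looked for bounds suited to large and complex structures. They used a four-component system to show that the dispersive order does not control varextropy, and they singled out the reciprocal distribution by the equation $VJ^w=0$. Their work suggests three questions. Which pairs $(J(T),VJ(T))$ can occur? Which relation between two component laws orders $VJ(T)$ for every structure? Which reciprocal laws can a system imitate? Each requires knowing what the densities $H'$ of large systems can look like.

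Restrictions on $H$ have been studied since Moore and Shannon \cite{MS}, who proved that $p(1-p)H'\ge H(1-H)$. A logarithmic inequality of the same kind was found in \cite{BEM}. That paper also identifies the limit laws of systems with exponential components of \emph{arbitrary} rates as the laws with increasing failure rate average. A single crossing property with respect to a dense grid of reliability polynomials appears in \cite{GS}. The signatures of a fixed order were characterized in \cite{DD} by the Kruskal--Katona theorem. From the same theorem, Ellis, Keller and Lifshitz \cite[Theorem 1.9]{EKL} derived the best lower bound for $H'(p)$ in terms of $p$ and $H(p)$, which we write as $H'\ge\Psi(p,H)$. On the constructive side, step functions can be approximated \cite{MS,Val}, and Ahlberg and Steif \cite{AS} showed that every law is a weak limit after magnification of a shrinking time window. These constructions do not describe the limits on the original time scale, and weak convergence does not control varextropy.

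We show that, for i.i.d.\ components, the inequality $H'\ge\Psi(p,H)$ is the only restriction that survives in the limit, and that series and parallel connections of distinct components suffice to reach every limit (Theorem \ref{weak}). Our main result, Theorem \ref{main}, gives the same conclusion for densities, in $L^q$ and in the uniform norm. In particular, the lifetime density of any coherent system can be reproduced to any accuracy by a series-parallel system, which in general has more components. Sections 4, 5 and 6 apply this to the three questions.

We shall use three classical theorems and one definition. Order the subsets of $\{1,\dots,n\}$ lexicographically, so that $R$ precedes $R'$ if $\min(R\triangle R')\in R$.

\begin{theorem}[Kruskal--Katona \cite{Kru,Kat}]\label{KK}
Let $k<k'\le n$. Among all families of $k$-sets of a given size, an initial lexicographic segment minimizes the number of $k'$-sets that contain a member of the family.
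\end{theorem}

\begin{theorem}[Poincar\'e--Koenigs; see {\cite[\S8]{Mil}}]\label{PK}
Let $A$ be a polynomial with $A(y_0)=y_0$ and $\mu=A'(y_0)>1$, and let $A^{\circ k}$ be its $k$th iterate. Then $A^{\circ k}(y_0+x/\mu^k)$ converges locally uniformly on $\mathbb C$ to an entire function $\Phi$ with $\Phi(0)=y_0$, $\Phi'(0)=1$ and $\Phi(\mu x)=A(\Phi(x))$.
\end{theorem}

\begin{theorem}[Osgood; see {\cite[Lemma 3.4]{BCD}}]\label{Osg}
Let $\omega(t)=Ct\log(e/t)$ for $0\le t\le1$ and $\omega(t)=C$ for $t>1$. If $z\ge0$ is bounded and measurable and $z(p)\le c+\int_a^p\omega(z(t))\,dt$ on $[a,b]$, then $\sup z$ is bounded by a function of $(c,C,b-a)$ that tends to $0$ with $c$. In particular, $z=0$ if $c=0$.
\end{theorem}

\begin{definition}[\cite{Vas,GZ}]
We write $X\le_{VJ}Y$ if $VJ(X)\le VJ(Y)$, and $X\le_{VJ^w}Y$ if $VJ^w(X)\le VJ^w(Y)$.
\end{definition}

\section{Attainable lifetime distributions}

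We identify a law on $[0,1]$ with its distribution function on $(0,1)$. If two disjoint modules have distortions $G$ and $H$, their parallel connection has distortion $GH$, and their series connection has distortion
\[
G\amalg H=G+H-GH.
\]

\begin{definition}
The class $\cS$ of \emph{series-parallel} distortions is the smallest class that contains the identity $p$ and is closed under these two operations. A law on $[0,1]$ is \emph{attainable} if it is a weak limit of distortions of coherent systems.
\end{definition}

The class $\cS$ is also closed under composition and under the duality $H^*(p)=1-H(1-p)$. It contains
\begin{equation}\label{amp}
A(y)=(2y-y^2)^2=y+y(y-1)(y^2-3y+1),
\end{equation}
the amplifier used in \cite{Val}. This map has the fixed point $y_0=(3-\sqrt5)/2$, with $\mu=A'(y_0)=4y_0>1$. Its iterates tend to $0$ on $[0,y_0)$ and to $1$ on $(y_0,1]$, and $A'(0)=A'(1)=0$. Hence the function $\Phi$ of Theorem \ref{PK} is a smooth distribution function on $\mathbb R$.

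For $0<p<1$, Lebesgue's singular function is
\[
L(p,\lambda)=P\Big(\sum_{i\ge1}\xi_i2^{-i}\le\lambda\Big),\qquad 0\le\lambda\le1,
\]
where the $\xi_i$ are independent with $P(\xi_i=0)=p=1-P(\xi_i=1)$. For each $p$ it is an increasing homeomorphism of $[0,1]$. A dyadic interval $D=[j2^{-m},(j+1)2^{-m}]$ has \emph{depth} $m$, left half $D^-$ and right half $D^+$. Its mass $\pi_D(p)$ is given by $\pi_{[0,1]}=1$, $\pi_{D^-}=p\pi_D$ and $\pi_{D^+}=(1-p)\pi_D$. The function $L_D=L(\cdot,\min D)$ is a polynomial with integer coefficients, and
\begin{equation}\label{selfL}
L(p,\min D+2^{-m}\lambda)=L_D(p)+\pi_D(p)L(p,\lambda).
\end{equation}
In particular, $L(p,\lambda/2)=pL(p,\lambda)$ and $L(p,(1+\lambda)/2)=p\amalg L(p,\lambda)$. Thus, for $0<j<2^m$, the function $L(\cdot,j2^{-m})$ belongs to $\cS$ and uses at most $m$ components.

On a compact set of values of $p$ we have $\max(p,1-p)\le\theta<1$, so that $\pi_D\le\theta^m$ and $|\pi_D'|\le m\theta^{m-1}$. Up to its endpoints, every interval is a union of non-overlapping dyadic intervals, at most two of each depth. Termwise differentiation therefore shows that $L$ and $\partial_pL$ are jointly continuous on $(0,1)\times[0,1]$.

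\begin{definition}
The continuous function $\Psi$ on $(0,1)\times[0,1]$, and the \emph{index} $\Lambda_H$ of a distribution function $H$, are defined by
\[
\Psi(p,L(p,\lambda))=\partial_pL(p,\lambda),\qquad H(p)=L(p,\Lambda_H(p)).
\]
\end{definition}

By \cite{HY}, $\frac12\Psi(\frac12,\cdot)$ is Takagi's nowhere differentiable function. The symmetry $L(1-p,1-\lambda)=1-L(p,\lambda)$ gives $\Psi(1-p,1-y)=\Psi(p,y)$, and differentiation of \eqref{selfL} gives
\begin{equation}\label{self}
\Psi(p,L_D+\pi_Du)=L_D'+\pi_D'u+\pi_D\Psi(p,u),\qquad 0\le u\le1.
\end{equation}
Throughout, $\eta(y)=-y\log y$. The lower bound in part (b) below corresponds to the inequality of \cite{BEM}.

\begin{proposition}\label{psi}
The function $\Psi$ has the following properties.
\begin{enumerate}
\item[(a)] $\min(y,1-y)\le\Psi(p,y)\le y/p+1/(1-p)$.
\item[(b)] $\eta(y)/\eta(p)\le\Psi(p,y)\le\eta(y)/\eta(p)+1+1/p$.
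\item[(c)] For $p$ in a compact subset of $(0,1)$, $|\Psi(p,y)-\Psi(p,y')|\le\omega(|y-y'|)$, with $\omega$ as in Theorem \ref{Osg}.
\end{enumerate}
\end{proposition}

\begin{proof}
At depth one, \eqref{self} reads
\begin{equation}\label{rec}
\Psi(p,pu)=u+p\Psi(p,u),\qquad \Psi(p,p+(1-p)u)=1-u+(1-p)\Psi(p,u).
\end{equation}
So $\Psi(p,\cdot)$ is the fixed point of an order-preserving contraction on the bounded functions on $[0,1]$. Iteration from $0$ gives $\Psi(p,\cdot)=\sum_{k\ge0}\psi_k$, where $\psi_0(y)=\min\{y/p,(1-y)/(1-p)\}$ and each $\psi_k$ is continuous and piecewise linear, with slopes $1/p$ and $-1/(1-p)$ and values in $[0,\theta^k]$. This proves the lower bound in (a). It also gives $|\Psi(p,y)-\Psi(p,y')|\le\sum_k\min(C|y-y'|,\theta^k)$, which proves (c).

The function $y/p+1/(1-p)$ satisfies both relations in \eqref{rec} with $\ge$ in place of $=$, so it dominates $\Psi$. The function $\eta(y)/\eta(p)$ satisfies the first relation, and it satisfies the second with $\le$, because $(1-u)\eta(p)+(1-p)\eta(u)-\eta(p+(1-p)u)$ is concave in $u$ and vanishes at $0$ and $1$. So it is dominated by $\Psi$. Finally, for $y>0$ write $y=p^ku$ with $p<u\le1$. Then $\Psi(p,y)=ky/p+p^k\Psi(p,u)$. Here $k\le\log y/\log p$, and $\Psi(p,u)=\Psi(1-p,1-u)\le1+1/p$ by (a).
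\end{proof}

We now describe the structure used in all our constructions. Starting from $[0,1]$, bisect finitely many times. Call the final intervals \emph{leaves} and the bisected ones \emph{nodes}. Attach to each leaf $D$ an independent module with distribution function $G_D$, and for each node put
\[
G_D=(pG_{D^-})\amalg G_{D^+}=pG_{D^-}+(1-p)G_{D^+}+p(1-G_{D^-})G_{D^+}.
\]
This uses each module once, and one new component for each node. Multiplying by $\pi_D$ and summing, we find that $G=G_{[0,1]}$ equals
\begin{equation}\label{tree}
G=\sum_{\text{leaves}}\pi_DG_D+\sum_{\text{nodes}}\pi_{D^-}(1-G_{D^-})G_{D^+}.
\end{equation}
The term of a node $D$ vanishes at $p$ if all leaves in $D^-$ have value $1$ there, or all leaves in $D^+$ have value $0$. Thus, if the modules fail from left to right, $G$ passes through the curves $L(\cdot,\lambda)$ in increasing order. Related switchable circuits were used in \cite{WB} to generate dyadic probabilities.

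\begin{theorem}\label{weak}
For a law $H$ on $[0,1]$, the following are equivalent.
\begin{enumerate}
\item[(i)] $H$ is attainable.
\item[(ii)] $H$ is a weak limit of series-parallel distortions.
\item[(iii)] The index $\Lambda_H$ is nondecreasing on $(0,1)$.
\item[(iv)] $H'(p)\ge\Psi(p,H(p))$ for almost every $p\in(0,1)$.
\end{enumerate}
In that case, for $0<\eps<1$, the law $H$ is within L\'evy distance $\eps$ of the distortion of a series-parallel system with at most $C\eps^{-C}$ components, where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Write $\Lambda=\Lambda_H$.

(i)$\Rightarrow$(iii). This implication is essentially that of \cite{EKL}; see also \cite{GS}. We include the argument for completeness. First let $H$ be the distortion of a system, and let $\lambda$ be dyadic. Add irrelevant components until their total number $n$ makes $2^n\lambda$ an integer. Let $\mathcal L$ consist of the first $2^n\lambda$ subsets of $\{1,\dots,n\}$. If $a_k$ counts the cut sets of size $k$ and $l_k$ counts the $k$-sets in $\mathcal L$, then
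\[
H(p)-L(p,\lambda)=\sum_k(a_k-l_k)p^k(1-p)^{n-k}.
\]
Suppose that this is positive at some $p$, and let $j$ be the least index with $a_j>l_j$. The first $a_j$ sets of size $j$ include a set $R_0\notin\mathcal L$. Every $R\in\mathcal L$ of size $k>j$ precedes $R_0$, and so the $j$ smallest elements of $R$ form a set that precedes or equals $R_0$. Since supersets of cut sets are cut sets, Theorem \ref{KK} gives $a_k\ge l_k$ for all $k>j$. Consequently $\sum_k(a_k-l_k)x^{k-j}$ is nondecreasing in $x=p/(1-p)$, and $H-L(\cdot,\lambda)$ remains positive to the right of $p$. Hence $\Lambda$ is nondecreasing. This property passes to a weak limit at its continuity points, and then everywhere by right continuity.

(iii)$\Rightarrow$(iv). We have $H(t)\ge L(t,\Lambda(p))$ for $t\ge p$, with equality at $t=p$. Differentiate at $t=p$.

(iv)$\Rightarrow$(iii). Fix $a\in(0,1)$, and put $\lambda=\Lambda(a)$ and $z=(L(\cdot,\lambda)-H)^+$. If $p>a$ and $z(p)>0$, let $a'$ be the supremum of the zeros of $z$ in $[a,p]$. Since $H$ is nondecreasing, $z(a')=0$ and $H(p)-H(a')\ge\int_{a'}^pH'$. Thus
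\[
z(p)\le\int_{a'}^p\big[\Psi(t,L(t,\lambda))-\Psi(t,H(t))\big]dt\le\int_a^p\omega(z(t))\,dt.
\]
By Theorem \ref{Osg}, $z=0$ on $[a,1)$, that is, $\Lambda\ge\Lambda(a)$ there.

(iii)$\Rightarrow$(ii). Let $N$ be large, $m=N^2$ and $p_i=i/N$. Take all intervals of depth $m$ as leaves; they satisfy $\pi_D\le e^{-N}$ on $[p_1,p_{N-1}]$. Give the leaf $D$ a deterministic lifetime: the first $p_i$ with $1\le i\le N-2$ and $\Lambda(p_i)\ge\max D$, or $p_{N-1}$ if there is none. These lifetimes are nondecreasing from left to right, so the second sum in \eqref{tree} vanishes. By (iii),
\[
G(p_i)=\sum_{\max D\le\Lambda(p_i)}\pi_D(p_i)\in[H(p_i)-e^{-N},H(p_i)],\qquad 1\le i\le N-2.
\]
So the L\'evy distance between $G$ and $H$ is $O(1/N)$. Repeatedly merge sibling leaves with equal lifetimes. This does not change $G$, and it leaves at most $N$ nodes of each depth, hence at most $N^3$ nodes and $N^3+1$ leaves.

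Now replace each deterministic lifetime $p_i$ by a module with distortion $A^{\circ k}\circ L(\cdot,\lambda)$, where $2^m\lambda$ is an integer and $|L(p_i,\lambda)-y_0|\le e^{-N}$. By the lower bound in Proposition \ref{psi}(a), $L(p_i-1/N,\lambda)\le y_0-1/(4N)$ and $L(p_i+1/N,\lambda)\ge y_0+1/(4N)$. Since $y_0$ is repelling and $0,1$ are attracting, some $k=O(\log N)$ makes the module fail within $1/N$ of $p_i$ with probability at least $1-N^{-4}$. With probability $1-O(1/N)$ this holds for all modules. The system lifetime, being built from maxima and minima, then changes by at most $1/N$. The resulting system is series-parallel and has $O(N^34^km)=N^{O(1)}$ components.

The implication (ii)$\Rightarrow$(i) is trivial.
\end{proof}

Thus the attainable laws are exactly the functions $L(p,\Lambda(p))$, where $\Lambda$ is an arbitrary distribution function on $[0,1]$.

Next we examine the behavior near $p=0$. Given $\lambda_0\in[0,1)$, let $D_m$ be the interval of depth $m$ with $\min D_m\le\lambda_0<\max D_m$. Then $\pi_{D_m}=p^{z_m}(1-p)^{m-z_m}$, where $z_m\to\infty$ because this choice of binary expansion has infinitely many zeros. By \eqref{selfL}, \eqref{self}, Proposition \ref{psi}(a) and the inequality $jp(1-p)^{j-1}\le1$, every $\lambda\in D_m$ satisfies
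\begin{equation}\label{end}
0\le L(p,\lambda)-L_{D_m}(p)\le p^{z_m},\qquad
|\partial_pL(p,\lambda)-L_{D_m}'(p)|\le\Big(z_m+1+\frac1{1-p}\Big)p^{z_m-1}.
\end{equation}

\begin{corollary}\label{arith}
(a) If $H$ is attainable and is not the point mass at $0$, then for every $r$ there is a polynomial $Q$ with integer coefficients such that $H(p)=Q(p)+O(p^r)$ as $p\downarrow0$.

(b) If $H_1$ and $H_2$ are attainable, so is $\min(H_1+H_2,1)$.
\end{corollary}

\begin{proof}
For (a), take $\lambda_0=\Lambda_H(0+)<1$. Then $\Lambda_H(p)\in D_m$ for small $p$, and \eqref{end} applies. For (b), put $U_0=H_1$, $V_0=H_2$ and
\[
U_{n+1}=U_n\amalg V_n,\qquad V_{n+1}=U_nV_n,
\]
a step familiar from the polarization of erasure channels \cite{Ari}. All these functions are attainable. The sum $U_n+V_n$ is constant in $n$, while $U_n$ increases and $V_n$ decreases. The limits satisfy $V=UV$, so at each point $V=0$ or $U=1$. Hence $U=\min(H_1+H_2,1)$.
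\end{proof}

\begin{exmp}
For $U_0=V_0=p$ we get $U_n\to\min(2p,1)$ and $V_n\to(2p-1)^+$. Therefore the series-parallel distortions $[p(p\amalg U_n)]\amalg[pV_n]$ converge to $3p^2-2p^3$, the distortion of the $2$-out-of-$3$ system.
\end{exmp}

\begin{exmp}
Choose with equal probabilities between a single component and a series pair. This mixed system, in the sense of \cite{Sam}, has $H(p)=\frac32p-\frac12p^2$. By Corollary \ref{arith}(a), it is not a limit of coherent systems of any sizes.
\end{exmp}

\section{Density approximation}

The densities produced in the proof of Theorem \ref{weak} have tall narrow peaks, which make them unsuitable for varextropy. In this section we replace the nearly deterministic modules by modules with prescribed densities.

Let $\cC$ be the closure of $\cS$ in $C^1[0,1]$. It is closed under products, $\amalg$, composition and duality. By Theorem \ref{weak}, each $G\in\cC$ satisfies $G'\ge\Psi(p,G)$ on $(0,1)$.

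\begin{proposition}\label{flat}
There is $W\in\cC$ that equals $0$ near $0$ and equals $1$ near $1$.
\end{proposition}

\begin{proof}
Let $P_1(y)=y$ and $P_{n+1}(y)=yP_n(A(y))$, so that $P_n=\prod_{0\le k<n}A^{\circ k}\in\cS$. Then
\[
P_{n+1}'(y)=P_n(A(y))+yA'(y)P_n'(A(y)),\qquad yA'(y)=4y^2(1-y)(2-y)\le\tfrac89.
\]
The last bound follows from $y^2(1-y)\le\frac4{27}$ if $y\ge\frac12$, and from $y(1-y)\le\frac14$ and $y(2-y)\le\frac34$ if $y\le\frac12$. Hence $\|P_n'\|_\infty\le9$, and the decreasing sequence $P_n$ converges uniformly to some $P$. The numbers $d_n=\sup_{m\ge n}\|P_m'-P_n'\|_\infty$ satisfy $d_{n+1}\le o(1)+\frac89d_n$, so $d_n\to0$ and $P\in\cC$. On $[0,y_0]$ we have $P_n\le y_0^n$, so $P=0$ there. Thus $P^*=1$ on $[1-y_0,1]$, and $W=P^*\circ P$ has the required properties.
\end{proof}

The next result is a counterpart, for densities and for series-parallel systems, of the weak scaling theorem in \cite{AS}. Limits of iterates such as $\Phi$ also occur there, in the study of iterated majority.

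\begin{proposition}\label{local}
Let $S$ be a continuously differentiable distribution function on $\mathbb R$ with $S(0)=0$ and $S(1)=1$. Let $K\subset(0,1)$ be compact and let $\eps>0$. For every sufficiently short interval $[t,t+\ell]\subset K$ there is $G\in\cC$ with
\[
G(t)=0,\qquad G(t+\ell)=1,\qquad \sup_{0\le x\le1}|\ell G'(t+\ell x)-S'(x)|\le\eps.
\]
\end{proposition}

\begin{proof}
Suppose that the assertion fails for intervals $[t_n,t_n+\ell_n]$ with $\ell_n\to0$. After passing to a subsequence, $t_n\to t\in K$, and there are integers $k_n\to\infty$ with $\mu^{k_n}\ell_n\to\kappa_0\in[1,\mu]$. Let $\cZ$ be the set of limits in $C^1[0,1]$ of sequences $x\mapsto G_n(t_n+\ell_nx)$ with $G_n\in\cC$. This set is closed in $C^1[0,1]$ and is stable under products and $\amalg$. Taking $G_n=L(\cdot,\lambda)$ with $\lambda$ dyadic, and then the closure, we see that it contains all constants in $[0,1]$.

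Fix $z\in\mathbb R$ and an integer $j\ge0$. Choose dyadic $\lambda_n$ with $L(t_n+\ell_nz,\lambda_n)=y_0+o(\ell_n)$. By continuity of $\partial_pL$,
\[
\mu^{k_n+j}\big(L(t_n+\ell_nx,\lambda_n)-y_0\big)\longrightarrow\kappa(x-z)\quad\text{in }C^1[0,1],\qquad \kappa=\kappa_0\mu^j\Psi(t,y_0)>0.
\]
Applying Theorem \ref{PK} to $G_n=A^{\circ(k_n+j)}\circ L(\cdot,\lambda_n)$, we obtain $\Phi(\kappa(\cdot-z))\in\cZ$. Here $z$ is arbitrary, and $\kappa$ can be made as large as we wish, independently of $z$.

If $Z\in\cZ$ and $c\ge0$, then $((1-c/N)\amalg Z)^N=(1-c(1-Z)/N)^N$ belongs to $\cZ$ for integers $N>c$. Hence $e^{-c(1-Z)}\in\cZ$. Let $r\ge0$ be continuous with compact support, and put $R(x)=\int_x^\infty r$. Taking products and Riemann sums, we find that $\cZ$ contains
\[
\exp\Big(-\int[1-\Phi(\kappa(x-z))]r(z)\,dz\Big)=\exp\big(-E[R(x-\xi/\kappa)]\big),
\]
where $\xi$ has distribution function $\Phi$. Letting $\kappa\to\infty$ gives $e^{-R}\in\cZ$. Every nondecreasing $C^1$ map $[0,1]\to(0,1)$ has this form. So $\cZ$ contains every nondecreasing $C^1$ map $[0,1]\to[0,1]$.

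It remains to obtain the exact end values. For $\tau>0$, the map $W_\tau(y)=(W(y)+\tau y)/(1+\tau)$ is a $C^1$ diffeomorphism of $[0,1]$. Put $Z=W_\tau^{-1}\circ S\in\cZ$. Then $|W\circ Z-S|\le\tau$ and
\[
(W\circ Z)'=S'\cdot\frac{(1+\tau)W'(Z)}{W'(Z)+\tau}.
\]
The fraction lies in $[0,1+\tau]$. As $\tau\to0$, it tends to $1$ uniformly on each set $\{\zeta\le S\le1-\zeta\}$ with $\zeta>0$, because $W'\ge\min(W,1-W)$. Off this set, $S'$ is uniformly small when $\zeta$ is small, because $S'=0$ wherever $S\in\{0,1\}$. So we can fix $\tau$ with $\|(W\circ Z)'-S'\|_\infty<\eps$.

Take $G_n\in\cC$ whose rescalings tend to $Z$. Then $G_n(t_n)\to0$ and $G_n(t_n+\ell_n)\to1$. By Proposition \ref{flat}, $W\circ G_n$ has all three required properties for large $n$. This is a contradiction.
\end{proof}

We now insert these modules into \eqref{tree}, with slightly overlapping supports.

\begin{proposition}\label{glue}
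Let $0<a<b<1$, and let $0<\alpha<\beta<1$ be dyadic. Suppose that $H$ is continuous, equals $L(\cdot,\alpha)$ on $[0,a]$ and $L(\cdot,\beta)$ on $[b,1]$, and satisfies
\[
H'=\Psi(p,H)+s\quad\text{on }[a,b],
\]
where $s$ is continuous and strictly positive. Then for every $\eps>0$ there is $G\in\cC$ such that $G=H$ outside $(a,b)$, $|G'-H'|\le\eps$ on $[a+\eps,b-\eps]$, and $|G'-H'|\le s+\eps$ on $(a,b)$.
\end{proposition}

\begin{proof}
Constants in $O(\cdot)$ depend only on $H$. By Theorem \ref{weak} and the positivity of $s$, the index maps $[a,b]$ homeomorphically onto $[\alpha,\beta]$. For a dyadic interval $D\subset[\alpha,\beta]$ of depth $m$, let $I_D\subset[a,b]$ be its preimage. On $I_D$ the function $u=(H-L_D)/\pi_D$ goes from $0$ to $1$ within $[0,1]$, and \eqref{self} gives $s=\pi_D(u'-\Psi(p,u))$. Hence
\[
\int_{I_D}\frac{s}{\pi_D}\,dp=1-\int_{I_D}\Psi(p,u)\,dp.
\]
The right side is at most $1$, so $|I_D|=O(\theta^m)$, and the right side is then $1+o(1)$. Since $\pi_D'/\pi_D=O(m)$ and $s$ is uniformly continuous, we obtain
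\begin{equation}\label{mass}
\pi_D(p)=(1+o(1))\,s(p)\,|I_D|\qquad(m\to\infty),
\end{equation}
uniformly in $D$ and in the points $p\in[a,b]$ within distance $|I_D|$ of $I_D$. In particular, $|I_{D^\pm}|\ge c|I_D|$ for large $m$, where $c=\frac12\min(a,1-b)$.

Partition $[\alpha,\beta]$ at a fixed large depth, and keep bisecting each interval until $|I_D|\le\delta$. For small $\delta$ this gives consecutive intervals $E_1,\dots,E_N$ whose preimages $I_i=[t_{i-1},t_i]$ satisfy $c\delta\le|I_i|\le\delta$. Their least depth tends to infinity as $\delta\to0$, and from now on $o(1)$ refers to this limit. Write $\pi_i=\pi_{E_i}$.

Fix $0<\gamma<c/4$. Let $\chi_i$ be the continuous trapezoidal function that equals $1$ on $[t_{i-1}+\gamma\delta,t_i-\gamma\delta]$ and has support $[t_{i-1}-\gamma\delta,t_i+\gamma\delta]\cap[a,b]$. Then $\sum_i\chi_i\le1$, with equality on $[a+\gamma\delta,b-\gamma\delta]$, and $\int\chi_i=(1+O(\gamma))|I_i|$. After rescaling of their supports to $[0,1]$, the densities $\chi_i/\int\chi_i$ are bounded and Lipschitz uniformly in $i$ and $\delta$. Apply Proposition \ref{local} to a finite net of these densities. For small $\delta$ it gives $G_i\in\cC$ such that $G_i'$ vanishes off the support of $\chi_i$ and $|I_i|G_i'=\chi_i+O(\gamma)$. By \eqref{mass},
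\begin{equation}\label{piece}
\pi_iG_i'=s\chi_i+O(\gamma)+o(1)\quad\text{on }[a,b].
\end{equation}

Complete $E_1,\dots,E_N$ to a dyadic partition of $[0,1]$. Attach $G_i$ to $E_i$, the constant $1$ to the leaves in $[0,\alpha]$, and the constant $0$ to the leaves in $[\beta,1]$. The function $G$ in \eqref{tree} equals $H$ outside $(a,b)$. It belongs to $\cC$, because $\cC\cup\{0,1\}$ is closed under products and $\amalg$.

The interval $[a,b]$ is covered by intervals on each of which, for some $i<N$, all leaves to the left of $E_i$ have value $1$ and all leaves to the right of $E_{i+1}$ have value $0$. We may take them inside $I_i\cup I_{i+1}$. On such an interval, only the node $D$ whose midpoint separates $E_i$ from $E_{i+1}$ contributes to the second sum in \eqref{tree}. For this node, $\pi_{D^-}(1-G_{D^-})=\pi_i(1-G_i)$ and $G_{D^+}=p^jG_{i+1}$ for some $j\ge0$. Therefore
\[
G=L_{E_i}+\pi_iG_i+\pi_{i+1}G_{i+1}+\pi_ip^j(1-G_i)G_{i+1}.
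\]
The derivatives of $\pi_i$, $\pi_{i+1}$ and $\pi_ip^j$ are $o(1)$. Also $L_{E_i}'=\Psi(p,H)+o(1)$, by uniform continuity of $\partial_pL$. The product $(1-G_i)G_{i+1}$ vanishes outside $[t_i-\gamma\delta,t_i+\gamma\delta]$. Inside this interval both factors are $O(\gamma)$, their derivatives are $O(1/\delta)$, and $\pi_i=O(\delta)$. So the last term has derivative $O(\gamma)+o(1)$. Together with \eqref{piece}, this yields
\[
G'=\Psi(p,H)+s\sum_i\chi_i+O(\gamma)+o(1)\quad\text{uniformly on }[a,b].
\]
Choosing first $\gamma$ and then $\delta$ small completes the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $H$ be an absolutely continuous law on $[0,1]$ whose density $h$ satisfies $h\ge\Psi(p,H)$ almost everywhere.
\begin{enumerate}
\item[(a)] If $h$ is continuous on $[0,1]$, there are $H_n\in\cS$ with $H_n'\to h$ uniformly on $[0,1]$.
\item[(b)] If $h\in L^q(0,1)$ with $1\le q<\infty$, there are $H_n\in\cS$ with $H_n'\to h$ in $L^q$. If $h$ is bounded, the $H_n'$ can also be taken uniformly bounded.
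\end{enumerate}
In particular, (a) applies to the distortion of every coherent system.
\end{theorem}

\begin{proof}
We treat both parts together, with $q=\infty$ in (a). The index $\Lambda=\Lambda_H$ is continuous and nondecreasing. Put $\lambda_0=\Lambda(0+)$ and $\lambda_1=\Lambda(1-)$.

Suppose first that $\lambda_0=\lambda_1$, so that $H=L(\cdot,\lambda_0)$ with $0<\lambda_0<1$. If $\lambda_0$ is dyadic, then $H\in\cS$. Otherwise both $z_m$ and $m-z_m$ tend to infinity. Then \eqref{end} on $(0,\frac12]$, and its mirror image on $[\frac12,1)$, show that $L_{D_m}'\to h$ uniformly.

Now let $\lambda_0<\lambda_1$. For dyadic $\alpha<\beta$ in $(\lambda_0,\lambda_1)$, define
\[
e_0(\alpha)=\big\|(h-\partial_pL(\cdot,\alpha))1_{\{\Lambda\le\alpha\}}\big\|_q,\qquad
e_1(\beta)=\big\|(h-\partial_pL(\cdot,\beta))1_{\{\Lambda\ge\beta\}}\big\|_q.
\]
We claim that $e_0(\alpha)\to0$ as $\alpha\downarrow\lambda_0$. By \eqref{end}, the function $\partial_pL(\cdot,\lambda_0)$ extends continuously to $p=0$, and $\partial_pL(\cdot,\alpha)$ converges to it uniformly on $[0,p_*]$ for each $p_*<1$. So it is enough to consider $g=h-\partial_pL(\cdot,\lambda_0)$. The intervals $\{\Lambda\le\alpha\}$ decrease to the possibly empty interval $\{\Lambda=\lambda_0\}$, on which $g=0$ almost everywhere. This proves the claim for $q<\infty$. For $q=\infty$ we use in addition that $g$ is continuous and that $g(0)=0$, which holds because $H-L(\cdot,\lambda_0)=O(p^2)$ by \eqref{end}. By symmetry, $e_1(\beta)\to0$ as $\beta\uparrow\lambda_1$.

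Fix $\alpha$ and $\beta$. Choose $a<b'$ with $\Lambda(a)=\alpha$ and $\beta<\Lambda(b')<\lambda_1$. Let $s=h-\Psi(p,H)\ge0$, and take strictly positive continuous functions $s_k\to s$ in $L^q[a,b']$. Extend $\Psi$ by zero for $y\notin[0,1]$. By Peano's theorem, there is a solution of
\[
Y_k'=\Psi(p,Y_k)+s_k\quad\text{on }[a,b'],\qquad Y_k(a)=H(a).
\]
By Proposition \ref{psi}(c) and Theorem \ref{Osg}, $Y_k\to H$ uniformly on $[a,b']$. Hence $Y_k'\to h$ in $L^q[a,b']$. For large $k$ we have $0<Y_k<1$, and the index of $Y_k$ first reaches $\beta$ at some $b_k<b'$. Along a subsequence, $b_k\to b$ with $\Lambda(b)=\beta$. Redefine $Y_k$ to be $L(\cdot,\alpha)$ on $[0,a]$ and $L(\cdot,\beta)$ on $[b_k,1]$. Then
\[
\limsup_k\|Y_k'-h\|_q\le e_0(\alpha)+e_1(\beta).
\]

Proposition \ref{glue} applies to $Y_k$. Letting $\eps\to0$ there, we see that the $L^q$ distance from $Y_k'$ to $\{G':G\in\cC\}$ is zero if $q<\infty$, and is at most $\max\{s_k(a),s_k(b_k)\}$ if $q=\infty$. In the latter case, $s_k(a)\to s(a)\le e_0(\alpha)$ and $s_k(b_k)\to s(b)\le e_1(\beta)$. So the distance from $h$ to $\{G':G\in\cS\}$ is at most $2e_0(\alpha)+2e_1(\beta)$, which is arbitrarily small.

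Finally, if $h\le M$, take $s_k\le M+1$. Since $\Psi(p,H)\le M$, the approximating densities are at most $3M+4$ on $[a,b_k]$ for large $k$ and small $\eps$. Outside this interval they are $\partial_pL(\cdot,\alpha)$ and $\partial_pL(\cdot,\beta)$, which stay bounded there by the uniform convergence noted above.
\end{proof}

\begin{remark}
By \eqref{dist}, for every coherent structure and every $\eps>0$ there is one series-parallel structure whose lifetime $T'$ satisfies $|f_{T'}-f_T|\le\eps f$ for all component densities $f$ simultaneously.
\end{remark}

\section{Varextropy of coherent systems}

Call $X$ \emph{regular} for the weight $\phi$ if its density is positive and continuous on an open subinterval of $(0,\infty)$ and vanishes elsewhere, $\phi$ is positive and continuous on that interval, and $E[\phi^2(X)f^2(X)]<\infty$. Then
\[
\rho(p)=\rho_X(p)=\phi(F^{-1}(p))f(F^{-1}(p))
\]
is positive, continuous and square integrable on $(0,1)$. If $V=F(T)$ has density $h$, then $\phi(T)f_T(T)=\rho(V)h(V)$. As in \cite{GZ}, it follows that
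\begin{equation}\label{pair}
J^w_\phi(T)=-\frac12\int_0^1\rho h^2,\qquad
VJ^w_\phi(T)=\frac14\left[\int_0^1\rho^2h^3-\Big(\int_0^1\rho h^2\Big)^2\right].
\end{equation}
Theorem \ref{main}(b) and dominated convergence give the following result.

\begin{corollary}\label{transfer}
Let $H$ be attainable with bounded density $h$. There is a sequence of series-parallel structures along which, for every regular component law and weight, $J^w_\phi$ and $VJ^w_\phi$ converge to the values \eqref{pair}.
\end{corollary}

Thus an optimization over all structures becomes a problem about densities subject to one differential inequality. We solve it for exponential and Weibull components. Let $U$ be uniform on $(0,1)$, let $r_c=\max(c,\eta)$, and define
\[
\mathcal R=\Big\{\big(-\tfrac12E[r_c(U)],\,v\big):\ c\ge0,\ v\ge\tfrac14\Var[r_c(U)]\Big\}.
\]
As $c$ increases from $0$, the mean $E[r_c(U)]$ increases continuously and strictly from $\frac14$ to infinity. So $\mathcal R$ is the closed region above a continuous curve over $(-\infty,-\frac18]$.

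\begin{theorem}\label{region}
Let $T$ range over the lifetimes of all coherent systems with i.i.d.\ components.
\begin{enumerate}
\item[(a)] If $F(x)=1-e^{-\nu x}$, the closure of the set of pairs $(J(T)/\nu,\,VJ(T)/\nu^2)$ is $\mathcal R$.
\item[(b)] If $F(x)=1-e^{-\nu x^k}$, the closure of the set of pairs $(J^w(T)/k,\,VJ^w(T)/k^2)$ is $\mathcal R$.
\end{enumerate}
Both statements remain true if only series-parallel systems are allowed.
\end{theorem}

\begin{proof}
After normalization, $\rho(p)=1-p$ in (a) and $\rho(p)=\eta(1-p)$ in (b). Passing to dual systems replaces $h(p)$ by $h(1-p)$, so in (b) we may take $\rho=\eta$. In both cases $\rho\ge\eta$, and $\rho(p)/\eta(p)\to1$ as $p\uparrow1$.

For a coherent system define $r$ by $r(H(p))=\rho(p)H'(p)$. Since $H(V)$ is uniform, the pair in question is
\begin{equation}\label{rpair}
\big(-\tfrac12E[r(U)],\ \tfrac14\Var[r(U)]\big).
\end{equation}
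Theorem \ref{weak} and Proposition \ref{psi}(b) give $r\ge\eta$. Choose $c\ge0$ with $\int r_c=\int r$. Wherever $r_c>c$ we have $r_c=\eta\le r$. Hence
\[
\int(r^2-r_c^2)\ge2\int r_c(r-r_c)=2\int(r_c-c)(r-r_c)\ge0,
\]
and the pair belongs to $\mathcal R$.

Conversely, let $r$ be continuous on $[0,1]$ with $r\ge\eta+\eps$ for some $\eps>0$. By the upper bound in Proposition \ref{psi}(b), there is $a<1$ such that $\rho(p)\Psi(p,y)\le r(y)$ for all $p\ge a$ and all $y$. Put $H=0$ on $[0,a]$, and solve $H'=r(H)/\rho$ from $a$ until $H$ reaches $1$. This happens before $p=1$, because $\int_a^1dp/\rho=\infty$. Put $H=1$ afterwards. By Theorem \ref{weak}, $H$ is attainable, and its density is bounded. By Corollary \ref{transfer}, the pair \eqref{rpair} is a limit of pairs of series-parallel systems. Letting $\eps\to0$ extends this to every continuous $r\ge\eta$.

For $c>0$, the continuous functions $r\ge\eta$ with $\int r=\int r_c$ form a convex set containing $r_c$. The variance is unbounded on this set, as one sees by adding a tall narrow peak to $\eta$. So it takes every value from $\Var[r_c(U)]$ upwards. The points of $\mathcal R$ with $c=0$ are limits of those with $c>0$.
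\end{proof}

\begin{exmp}
With standard exponential components, every coherent system has $J(T)\le-\frac18$. At $J=-\frac18$, the lower boundary of $\mathcal R$ has height $\frac14(\frac2{27}-\frac1{16})=\frac5{1728}$. Since $\max\eta=1/e$, there are systems with $J(T_n)\to j$ and $VJ(T_n)\to0$ if and only if $j\le-1/(2e)$.
\end{exmp}

\begin{remark}
The region has no upper boundary, so $VJ(T)$ cannot be bounded above by a locally bounded function of $J(T)$. The upper bound for $VJ(T)$ stated in \cite[Theorem 5]{GZ} does not hold in general, since Hardy's inequality bounds $\int f_T^3$ from below. For two standard uniform components in parallel, $VJ(T)=\frac1{18}$, while that bound equals $\frac1{54}-\frac1{576}$.
\end{remark}

\section{Stochastic comparisons}

Let $T^X$ and $T^Y$ be the lifetimes of one structure, built from i.i.d.\ copies of $X$ and of $Y$, respectively. The example in \cite{GZ} shows that the dispersive order between $X$ and $Y$ does not decide the varextropy order between $T^X$ and $T^Y$. We show that, among regular laws, such examples exist for every pair outside a single trivial family.

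\begin{theorem}\label{order}
Let $X$ and $Y$ be regular for the weight $\phi$. If $\rho_Y=c\rho_X$ for a constant $c$, then $VJ^w_\phi(T^Y)=c^2\,VJ^w_\phi(T^X)$ for every coherent structure. Otherwise the ratios
\[
VJ^w_\phi(T^Y)\big/VJ^w_\phi(T^X),
\]
taken over the series-parallel structures with nonzero denominator, are dense in $(0,\infty)$.
\end{theorem}

\begin{proof}
The first assertion follows from \eqref{pair}. Otherwise there is a point $p_0\in(0,1)$ at which $g=\rho_X/\rho_Y$ is not locally constant. For a compact interval $I\subset(0,1)$ centered at $p_0$, consider the probability densities
\[
h_t=c_t\,\rho_X^{\,t-1}\rho_Y^{-t}\,1_I,\qquad 0\le t\le1,
\]
where $c_t$ is a normalizing constant. If $I$ is short enough, then on $I$ we have $h_t\ge1/(2|I|)\ge\sup_{I\times[0,1]}\Psi$ for all $t$. Since $\Psi(p,0)=\Psi(p,1)=0$, Theorem \ref{weak} shows that each $h_t$ is the density of an attainable law.

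Let $V_t$ have density $h_t$. The varextropies \eqref{pair} for $X$ and for $Y$ are
\[
\tfrac14c_t^2\Var[g(V_t)^t]\qquad\text{and}\qquad\tfrac14c_t^2\Var[g(V_t)^{t-1}].
\]
Both are continuous in $t$. The first vanishes only at $t=0$, and the second only at $t=1$. So their ratio takes every value in $(0,\infty)$, and Corollary \ref{transfer} completes the proof.
\end{proof}

\begin{corollary}
Let $X$ and $Y$ be regular for $\phi=1$ in (a), and for $\phi(x)=x$ in (b).
\begin{enumerate}
\item[(a)] $T^Y\le_{VJ}T^X$ for every coherent structure if and only if $Y\overset{d}{=}aX+b$ for some $a\ge1$ and $b\in\mathbb R$.
\item[(b)] $T^Y\le_{VJ^w}T^X$ for every coherent structure if and only if $Y\overset{d}{=}bX^a$ for some $a\ge1$ and $b>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
The functions $\rho_X(p)$ and $2p\rho_X(p)$ are not both constant, so a single component or a parallel pair has positive weighted varextropy. By Theorem \ref{order}, the ordering therefore holds for all structures exactly when $1/\rho_Y=a/\rho_X$ for some $a\ge1$. Now integrate, using $1/\rho=(F^{-1})'$ in (a) and $1/\rho=(\log F^{-1})'$ in (b).
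\end{proof}

\section{Application}

The reciprocal distribution on $(a,b)$, where $0<a<b$, has $F(x)=\log(x/a)/\log(b/a)$. Its weighted varextropy is zero, so it is minimal in the order $\le_{VJ^w}$ \cite{GZ}. We ask when a system of such components can again be nearly reciprocal, with the same lower endpoint.

\begin{theorem}
Let the components be i.i.d.\ and reciprocal on $(a,b)$, and let $a<c\le b$. The reciprocal distribution on $(a,c)$ is a weak limit of lifetimes of coherent systems if and only if
\[
\kappa=\frac{\log(b/a)}{\log(c/a)}
\]
is an integer. In that case it is a limit in total variation of series-parallel lifetimes $T_n$ with $VJ^w(T_n)\to0$.
\end{theorem}

\begin{proof}
The target distribution function is $H\circ F$ with $H(p)=\min(\kappa p,1)$, and $F$ is a homeomorphism of $[a,b]$ onto $[0,1]$. So the question is whether $H$ is attainable. If it is, then $\kappa$ is an integer by Corollary \ref{arith}(a). The converse follows from Corollary \ref{arith}(b) by induction on $\kappa$. Since $\rho$ is constant, the last assertion follows from Theorem \ref{main}(b) with $q=3$ and from \eqref{pair}.
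\end{proof}

\begin{remark}
In the same way, with standard exponential components, the exponential law of rate $\kappa$ is a weak limit of system lifetimes exactly when $\kappa$ is a positive integer. Indeed, here $H(p)=1-(1-p)^\kappa=\kappa p+O(p^2)$.
\end{remark}

\section{Conclusion}

In this article, we described all weak limits of distortions of coherent systems with i.i.d.\ components, and we showed that series-parallel systems reach each of them, with convergence of densities in the absolutely continuous case. This turns questions about varextropy over all structures into variational problems. In this way we obtained the exact closed range of extropy and varextropy for exponential components, and of their weighted versions for Weibull components. We also found all pairs of regular laws that are ordered in varextropy for every structure, and an integrality criterion for reciprocal lifetimes.

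Our bound on the number of components concerns the L\'evy distance only, and Theorem \ref{main} gives no such bound. The optimal sizes, and the cases of non-identical or dependent components, are not addressed here.

\end{document}
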